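# Testing the Gaussian assumption for convex sets with short semidefinite descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex sets in $\mathbb R^n$ can be agnostically learned under the Gaussian distribution in time $2^{\tilde O(\sqrt n)}$. Rubinfeld and Vasilyan showed that the cost rises to $2^{\Omega(n)}$ once the Gaussian assumption must be tested. Does this obstacle apply to the convex sets that one can write down and optimize over?

We show that it does not. For convex sets described by a linear or semidefinite program of size $r$, we give a tester-learner pair with error $\mathrm{opt}+\epsilon$ and run-time $n^{\tilde O(\sqrt n\,\log r/\epsilon^2)}$. The program may have auxiliary variables and arbitrary real coefficients. The class includes polytopes given by their vertices, zonotopes, intersections of ellipsoids, and sublevel sets of input-convex neural networks of any depth. For quasi-polynomial $r$, the exponent is within logarithmic factors of that of the best known agnostic learner for convex sets.

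We also prove a matching statistical query lower bound of $2^{\Omega(\min\{n,\sqrt n\log r\})}$ for all $r\ge n^2$. Thus the logarithm of the description size governs the whole transition from $2^{\tilde O(\sqrt n)}$ to $2^{\Omega(n)}$.

## 1 Introduction.

### 1.1 Motivation.

Fast agnostic learning algorithms rely on assumptions about the distribution of examples. Rubinfeld and Vasilyan [RV23] proposed to accompany such an algorithm with a tester. The tester must accept when the assumption holds, and the learner must be correct on any distribution that the tester is likely to accept.

They found two very different behaviors under the Gaussian distribution. For halfspaces, testing adds little to the cost of learning. For convex sets, it raises the cost from $2^{\tilde O(\sqrt n)}$ [KOS08] to $2^{\Omega(n)}$.

Later work extended the positive side to classes with few facets, low degree or low intrinsic dimension [GKK23, KSV26, DK26]. These results miss most of the convex sets used in optimization and machine learning. Such sets typically depend on all $n$ coordinates and have exponentially many facets or a curved boundary. What they share is a short description by a convex program with auxiliary variables.

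We show that a short description is all that is needed.

* **Upper bound (Theorem 6).** Convex sets with semidefinite descriptions of size $r$ have a tester-learner pair with run-time $n^{\tilde O(\sqrt n\log r/\epsilon^2)}$. The tester ignores the labels.
* **Lower bound (Theorem 14).** For $r\ge n^2$, every statistical query tester-learner pair has complexity $2^{\Omega(\min\{n,\sqrt n\log r\})}$, even for linear descriptions.

| Class | Agnostic learning | Tester-learner pair | Lower bound for pairs |
|---|---|---|---|
| All convex sets | $2^{\tilde O(\sqrt n)}$ [KOS08] | none in time $2^{o(n)}$ | $2^{\Omega(n)}$ samples [RV23] |
| Size $r=n^{O(1)}$, $r\geq n^2$ | $2^{\tilde O(\sqrt n)}$ | $2^{\tilde O(\sqrt n)}$ (this work) | $n^{\Omega(\sqrt n)}$, statistical queries (this work) |
| Size $n^2\le r\le 2^{\sqrt n}$ | $2^{\tilde O(\sqrt n)}$ | $2^{\tilde O(\sqrt n\log r)}$ (this work) | $2^{\Omega(\sqrt n\log r)}$, statistical queries (this work) |

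*Table 1: Run-times for constant $\epsilon$. We know of no earlier $2^{o(n)}$-time pair for the second row.*

The upper bound rests on a structural result (Theorem 5): every convex set of description size $r$ has sandwiching polynomials of degree $\tilde O(\sqrt n\log r/\epsilon^2)$. In particular, any distribution with that many Gaussian moments gives the set its Gaussian measure, up to $\epsilon$.

### 1.2 Our techniques.

**Sandwiching a convex set.** A point $y$ outside a convex set $C$ supplies an affine function that is at least $1$ on $C$ and small near $y$. Averaging these functions over noisy copies $y$ of $x$ gives a smooth function of $x$ that is at least $1$ on $C$ and usually small elsewhere.

Truncating Hermite expansions turns this function into a polynomial. The inequality may then fail on a set of tiny Gaussian measure, and an adversarial distribution could live entirely on that set. For general convex sets, the lower bound of [RV23] shows that this really happens.

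A description of size $r$ derives all the inequalities we need from one statement: a certain matrix-valued function of size $r+1$ is positive semidefinite. We show that, after noise, truncation nearly preserves this property outside an exceptional set. Moreover, a low-degree polynomial certifies that the exceptional set is small.

**Two main lemmas.** The first lemma approximates a noisy positive semidefinite function by a low-degree sum of squares. It starts from the identity $G=G^2+(G-G^2)$, whose second term is at most $I/4$ when $0\preceq G\preceq I$. Simply iterating this identity would give degree proportional to $\log^2 r$. To get $\log r$, we use further noise to split off the high-degree part of each square, and feed that part back into the iteration.

The approximation holds only in $L^1$, which a moment test does not directly control. The second lemma converts it into the required certificate.

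**The lower bound.** We hide a codeword in the phases of small periodic perturbations of the Gaussian density. A convex function detects the codeword, because a quadratic term compensates for the oscillations. The dual distance of the code keeps the perturbation invisible to statistical queries.

### 1.3 Comments on the results.

**The algorithm never sees a description.** It tests moments and performs polynomial regression. The description appears only in the analysis, and no bound on its coefficients is needed.

**Smaller surface area helps.** Theorem 5 depends on $n$ polynomially only through two parameters, which measure sensitivity to thickening and to dilation. Dilation has no effect on a cone. So cones whose $s$-neighborhood of the boundary has measure at most $\Gamma s$ for all $s$ have a pair with run-time $n^{\tilde O(\Gamma^2\log r/\epsilon^2)}$.

**Scope of the lower bound.** Theorem 14 concerns statistical query algorithms and constant $\epsilon$. We do not claim that the dependence on $\epsilon$ is optimal.

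### 1.4 Related work.

**Testable learning.** The reduction from testable learning to sandwiching is due to Gollakota, Klivans and Kothari [GKK23], and uses the regression algorithm of [KKMS08]. Klivans, Stavropoulos and Vasilyan [KSV26] obtain sandwiching degree $\tilde O(k^3)$ for $k$ facets and $\tilde O(k^5)$ for convex sets of intrinsic dimension $k$. Without testing, degree $\tilde O(\sqrt n/\epsilon^2)$ suffices for all convex sets [PSW26].

Diakonikolas and Kane [DK26] obtain near-optimal sandwiching degree for polynomial threshold functions. Lemma 8 shares with their proof the use of a polynomial cutoff localized to a set on which all derivatives of a given polynomial are controlled. They construct the cutoff with the wave operator. We use a complex-analytic argument in the spirit of the tail-space estimates of Mendel and Naor [MN14].

**Extended formulations.** The correspondence between descriptions and factorizations is from [Yan91, GPT13], and the rescaling of factorizations is from [BDP15]. Lee, Raghavendra and Steurer [LRS15] approximated such factorizations by low-degree squares to prove lower bounds on description size. Exponential bounds were obtained recently in [OAI26, KL26, EF26].

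The closest of these to our work is [EF26]. Its Theorem 3.4 shows that a noisy positive semidefinite function on the Boolean cube is close to a low-degree positive semidefinite polynomial. Lemma 7 is a Gaussian counterpart, and we claim no priority for the phenomenon. We prove it in full because we need nearly linear dependence on both the inverse noise rate and the logarithm of the inverse error.

**Lower bounds.** Accumulating many small biases, each invisible to low-degree tests, is the idea behind the majority-of-majorities example in [BGP12]. Hiding a perturbation by a random rotation follows [DKS17].

## 2 Preliminaries.

### 2.1 Standard definitions.

Throughout, $n,r\ge2$. Let $\gamma_\lambda=\mathcal N(0,\lambda I_n)$ and $\gamma=\gamma_1$. Expectations are over $\gamma$ unless stated otherwise. For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries, and $\|F\|=(\mathbb E|F|^2)^{1/2}$.

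Let $h_\alpha$ be the orthonormal Hermite polynomials. We write $F^{=j}$, $F^{\le K}$ and $F^{>K}$ for the corresponding parts of the Hermite expansion of $F$. The noise operator is
$$T_tF(x)=\mathbb E_{g\sim\gamma}\,F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,g\big),\qquad T_tF=\sum_je^{-tj}F^{=j}.$$

The notation $\tilde O$ hides factors polynomial in $\log(n/\epsilon)$ and $\log\log r$, and in $\log(\Gamma\Delta)$ when these parameters appear. Labels lie in $\{0,1\}$, and sets are identified with their indicators.

**Definition 1 ([RV23]).** Algorithms $(\mathcal A,\mathcal T)$ form a *tester-learner pair* with error $\epsilon$ for a class $\mathcal F$ if the following hold for every distribution of labeled examples.

1. (Completeness.) If the examples are distributed as $\gamma$, then $\mathcal T$ accepts with probability at least $3/4$.
2. (Composability.) If $\mathcal T$ accepts with probability at least $1/4$, then with probability at least $0.9$ the output of $\mathcal A$ has error at most $\mathrm{opt}+\epsilon$. Here $\mathrm{opt}$ is the infimum of the errors of the members of $\mathcal F$.

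**Definition 2.** A set $C$ has *$\epsilon$-sandwiching degree* at most $d$ if there are polynomials $p_-,p_+$ of degree at most $d$ with $p_-\le\mathbf 1_C\le p_+$ on all of $\mathbb R^n$ and $\mathbb E[p_+-p_-]\le\epsilon$.

### 2.2 Descriptions of convex sets.

**Definition 3.** A *description of size $r$* of $C\subseteq\mathbb R^n$ is an affine map $L$ from $\mathbb R^n\times\mathbb R^{n'}$ to symmetric $r\times r$ matrices, for any $n'$, such that
$$C=\{x:\ L(x,u)\succeq0\text{ for some }u\}.$$
The description is *linear* if $L$ is diagonal. Let $\mathcal C_{n,r}$ be the class of sets with a description of size at most $r$.

Sizes add under intersections and Minkowski sums. For another example, an input-convex network [AXK17] has units
$$v_j=\max\Big\{0,\ a_j\cdot x+b_j+\sum_{i<j}w_{ji}v_i\Big\},\qquad w_{ji}\ge0.$$
Requiring only that $v_j$ be at least both terms gives a linear description of $\{x:v_k\le\theta\}$ of size $2k+1$.

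Let $C^{+s}=\{x:\operatorname{dist}(x,C)\le s\}$. Let $C^{-s}$ be the set of centers of closed balls of radius $s$ contained in $C$.

**Definition 4.** For $\Gamma,\Delta\ge1$, a convex set $C$ is *$(\Gamma,\Delta)$-stable* if for all $s\ge0$ and $\lambda\in[1/2,2]$,
$$\gamma_\lambda(C^{+s})\le\gamma(C)+\Gamma s+\Delta|\lambda-1|,\qquad \gamma_\lambda(C^{-s})\ge\gamma(C)-\Gamma s-\Delta|\lambda-1|.$$

Every convex set is $(O(n^{1/4}),O(\sqrt n))$-stable. Indeed, convex sets have Gaussian surface area $O(n^{1/4})$ [Bal93]. Integrating this bound over the convex sets $C^{\pm s'}$ gives $\gamma(C^{+s}\setminus C^{-s})=O(n^{1/4}s)$. By Pinsker's inequality, $\gamma_\lambda$ and $\gamma$ have total variation distance $O(\sqrt n\,|\lambda-1|)$.

## 3 A tester-learner pair for convex sets with short descriptions.

**Tester-learner pair for $\mathcal C_{n,r}$:**

* Let $d$ be the bound from Theorem 5 below for the whole class. Let $D=\binom{n+d}{d}$. A *batch* consists of $\lceil c\,9^dD/\epsilon^2\rceil$ samples, where $c$ is a large absolute constant. Write $\hat{\mathbb E}$ for the average over a batch. A batch *passes* if
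$$\sum_{0<|\alpha|\le d}(\hat{\mathbb E}\,h_\alpha)^2\le\epsilon^2\,9^{-d}.$$
* **Testing algorithm $\mathcal T$.** Draw one batch, and accept if it passes.
* **Learning algorithm $\mathcal A$.**
  1. Draw 20 batches and keep the first one that passes. If none passes, output the constant $0$.
  2. Use linear programming to find a polynomial $p$ of degree at most $d$ minimizing $\hat{\mathbb E}|p(x)-y|$.
  3. Output $\mathbf 1[p(x)\ge\theta]$, with $\theta$ chosen to minimize the error on the batch.

**Theorem 5 (Sandwiching degree).** *Every $(\Gamma,\Delta)$-stable set in $\mathcal C_{n,r}$ has $\epsilon$-sandwiching degree*
$$\tilde O\Big(\Big(\frac{\Gamma^2}{\epsilon^2}+\frac\Delta\epsilon\Big)\log r\Big).$$
*In particular, every set in $\mathcal C_{n,r}$ has $\epsilon$-sandwiching degree $\tilde O(\sqrt n\log r/\epsilon^2)$.*

**Theorem 6 (Tester-learner pair).** *The algorithms above form a tester-learner pair for $\mathcal C_{n,r}$ with error $4\epsilon$. They use $n^{\tilde O(\sqrt n\log r/\epsilon^2)}$ samples and time.*

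The proofs rely on two lemmas, which are proved in Section 5.

**Lemma 7 (Sum-of-squares lemma).** *Let $\Lambda$ be a measurable function from $\mathbb R^n$ to $r\times r$ matrices with $0\preceq\Lambda\preceq I$. Let $0<\delta\le1$, and let $m\ge16$ be a power of two. There is a matrix polynomial $B$ with $r$ rows and degree $O(m\log^2m/\delta)$ such that*
$$\mathbb E\,|T_\delta\Lambda-BB^{\mathsf T}|\le9re^{-m/4}.$$

**Lemma 8 (Cutoff lemma).** *There is an absolute constant $c_0$ with the following property. Let $A,K\ge1$, $0<\eta\le\epsilon\le1/2$ and $\ell=\lceil\log_2(2A/\eta^3)\rceil$. Let $Z$ be a vector-valued polynomial of degree at most $K$ with*
$$\mathbb E|Z|\le n^{-c_0\ell}\qquad\text{and}\qquad\mathbb E|\nabla^jZ|\le A(4K)^{j/2}\quad\text{for all }j\ge0.$$
*Then there is a polynomial $\xi\ge0$ of degree $O(K(\log^2(2K)+\log(1/\epsilon)))$ such that $\mathbb E\xi=O(\epsilon)$, and $|Z(x)|\le\eta$ whenever $\xi(x)<1$.*

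The degree of $\xi$ does not depend on $\eta$. This matters because we will take $\eta<1/r$.

## 4 Technical preliminaries.

### 4.1 Polynomials in Gaussian space.

Let $P$ be a scalar or vector-valued polynomial of degree at most $K$. We use the following facts.

**(F1)** $\|\nabla^jP\|\le K^{j/2}\|P\|$. This follows from $\|\nabla F\|^2=\sum_jj\|F^{=j}\|^2$.

**(F2)** For scalar $P$, $\|P\|\le3^K\,\mathbb E|P|$. This follows from Hölder's inequality and the hypercontractive bound $\mathbb EP^4\le9^K\|P\|^4$.

**(F3)** $\mathbb E|\partial_iP|\le O(\sqrt K)\,\mathbb E|P|$. For scalar polynomials in one variable this is Freud's inequality [Fre71]; see also [EI20]. The general case follows by conditioning on the other variables and averaging over random one-dimensional projections of $P$.

**(F4)** For $F\in L^2(\gamma)$ and $0<\delta\le1$,
$$\|(1+|x|)(T_\delta F)^{>K}\|\le O(\sqrt{n/\delta})\,e^{-\delta K/2}\|F\|.$$
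To see this, integrate by parts to get $\mathbb E|x|^2f^2=n\|f\|^2+2\mathbb E[f\,x\cdot\nabla f]$. Hence $\mathbb E|x|^2f^2\le2n\|f\|^2+4\|\nabla f\|^2$. Then use $(n+j)e^{-\delta j}\le2n/\delta$.

### 4.2 Factorizations.

The next two propositions are standard [GPT13, BDP15]. Appendix A proves the versions we need.

**Proposition 9.** *Let $C\in\mathcal C_{n,r}$ be nonempty. There are Borel maps $X$ and $Y$ into positive semidefinite matrices of size $r+1$ such that $g(x)=\operatorname{tr}(X(x)Y(g))$ for every $x\in C$ and every affine function $g$ that is nonnegative on $C$.*

Say that a family of functions $s_a:\mathbb R^n\to[0,M]$ has a *factorization of size $r$* if
$$s_a(y)=\operatorname{tr}(A_a\Lambda(y))$$
for positive semidefinite $r\times r$ matrices $A_a$ and $\Lambda(y)$, with $\Lambda$ Borel. The index $a$ may range over any set.

**Proposition 10.** *Such a family has a factorization of size at most $r$ with $\operatorname{tr}A_a\le r$ and $\Lambda(y)\preceq MI$ for all $a$ and $y$.*

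## 5 Proving the two main lemmas.

### 5.1 Proof of the sum-of-squares lemma (Lemma 7).

For a matrix-valued function $Q$, put $\|Q\|_s^2=\sum_je^{sj}\|Q^{=j}\|^2$. We first show that noise can split a square into two positive semidefinite parts, one of which has little high-degree mass.

**Proposition 11.** *Let $Q$ be bounded, let $a\ge0$, and let $p=1-e^{-2t}$. Then $T_t(QQ^{\mathsf T})=Q'Q'^{\mathsf T}+R$, where $R\succeq0$ and, for all $s\ge0$,*
$$\mathbb E\operatorname{tr}R=\sum_j\|Q^{=j}\|^2\Pr[\mathrm{Bin}(j,p)>a],\qquad \|Q'\|_s^2\le\sum_je^{sj}\|Q^{=j}\|^2\Pr[\mathrm{Bin}(j,p)\le a].$$

*Proof.* Expand $Q(\sqrt{1-p}\,x+\sqrt p\,g)=\sum_\alpha Q_\alpha(x)h_\alpha(g)$. By Parseval's identity, $T_t(QQ^{\mathsf T})=\sum_\alpha Q_\alpha Q_\alpha^{\mathsf T}$. Form $Q'$ by placing the matrices $Q_\alpha$ with $|\alpha|\le a$ side by side, and let $R$ be the rest of the sum.

In one variable, the Hermite addition formula reads
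$$h_j(\sqrt{1-p}\,x+\sqrt p\,g)=\sum_l\sqrt{\Pr[\mathrm{Bin}(j,p)=l]}\;h_{j-l}(x)h_l(g).$$
Apply it in each coordinate. The component of degree $j-l$ in $x$ and degree $l$ in $g$ comes only from $Q^{=j}$, and has squared norm $\|Q^{=j}\|^2\Pr[\mathrm{Bin}(j,p)=l]$. Both claims follow. ∎

Now write $m=2^h$, so that $h\ge4$, and set
$$\theta=1/h,\qquad\tau=\delta/(2mh).$$
For a bounded positive semidefinite function $F$, let $M(F)$ be the essential supremum of its operator norm. Let $\mu(F)=\mathbb E\operatorname{tr}F$, and define its *weight* by $\omega(F)=\sqrt{M(F)\mu(F)}$. Since $\mu(F)\le rM(F)$,
$$\mathbb E|F|\le\mu(F)\le\sqrt r\,\omega(F).\tag{1}$$

**One step of the decomposition.** Fix a nonzero such $F$, with parameters $M,\mu,\omega$. Put
$$G=T_\tau F,\qquad Q_0=G/\sqrt M,\qquad R_{-1}=G-Q_0Q_0^{\mathsf T}.$$
Since $0\preceq G\preceq MI$, we have $0\preceq R_{-1}\preceq MI/4$. Thus $\omega(R_{-1})\le\omega/2$. Also $\|Q_0\|_\tau^2\le\|F\|^2/M\le\mu$.

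Let $s_i=2^i\tau$, $k_0=0$ and $k_{i+1}=(1+6\theta)(k_i+5)$. We construct $Q_1,\dots,Q_h$ satisfying
$$Q_iQ_i^{\mathsf T}\preceq MI,\qquad\|Q_i\|^2\le\mu,\qquad\|Q_i\|_{s_i}^2\le\mu\,e^{2^ik_i}.\tag{2}$$
These conditions hold for $i=0$. Given $Q_i$ with $i<h$, apply Proposition 11 with $p=hs_i\le1/4$, and with $a$ defined by
$$(1+\theta)^a=e^{2^i(k_i+5)}.$$
This gives $T_{t_i}(Q_iQ_i^{\mathsf T})=Q_{i+1}Q_{i+1}^{\mathsf T}+R_i$, where $t_i=-\frac12\ln(1-p)\le hs_i$. The first two conditions in (2) persist, and $R_i\preceq MI$.

Since $p\theta=s_i$, Markov's inequality gives
$$\Pr[\mathrm{Bin}(j,p)>a]\le(1+\theta)^{-a}e^{s_ij},\qquad\Pr[\mathrm{Bin}(j,p)\le a]\le(1-2\theta)^{-a}e^{-2s_ij}.$$
The first bound and (2) yield $\mu(R_i)\le\mu e^{-5\cdot2^i}$. The second yields $\|Q_{i+1}\|_{s_{i+1}}^2\le\mu(1-2\theta)^{-a}$. This proves the third condition in (2), because
$$\frac{-\ln(1-2\theta)}{2\ln(1+\theta)}\le\frac{1+\theta}{1-2\theta}\le1+6\theta.$$

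Let $u_{-1}=\tau$. For $i\ge0$, let $u_i=\tau+t_0+\dots+t_i$, which is at most $2^{i+1}h\tau$. In particular, $u_{h-1}\le\delta/2$. For every $t\ge\delta/2$ we have obtained
$$T_tF=T_{t-u_{h-1}}(Q_hQ_h^{\mathsf T})+\sum_{i=-1}^{h-1}T_{t-u_i}R_i,\tag{3}$$
where
$$\sum_{i=-1}^{h-1}\omega(R_i)\,e^{u_i/(4h\tau)}\le\Big(\tfrac12e^{1/16}+\sum_{i\ge0}e^{-2^{i+1}}\Big)\omega\le0.7\,\omega.\tag{4}$$

We have $k_h\le5e^6h$. Let $K_0=\lceil(k_h+2)/\tau\rceil=O(mh^2/\delta)$, and let $B_F=Q_h^{\le K_0}$. By (2), $\|Q_h-B_F\|^2\le\mu e^{-2m}$. Cauchy–Schwarz then gives
$$\mathbb E\,|Q_hQ_h^{\mathsf T}-B_FB_F^{\mathsf T}|\le2\mu e^{-m}.\tag{5}$$

**The recursion.** Build a tree whose nodes are pairs $(F,u)$, each representing the term $T_{\delta-u}F$. The root is $(\Lambda,0)$. Expand every node with $u\le\delta/2$ by (3), giving it the children $(R_i,u+u_i)$ with $R_i\ne0$. Each generation increases $u$ by at least $\tau$, so the tree is finite.

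The root has weight at most $\sqrt r$. Every unexpanded node has $u>\delta/2=mh\tau$. By (4), the unexpanded nodes have total weight at most $\sqrt r\,e^{-m/4}$. By (1), dropping them costs at most $re^{-m/4}$ in $L^1$.

Again by (4), the expanded nodes have total weight at most $4\sqrt r$. So their values of $\mu$ sum to at most $4r$. Noise does not increase $L^1$ norms, so by (5), replacing each $Q_h$ by $B_F$ costs at most $8re^{-m}$.

What remains is a finite sum of terms $T_t(B_FB_F^{\mathsf T})$. By the expansion in Proposition 11, each is a finite sum of squares of matrix polynomials of degree at most $K_0$. Placing all these matrices side by side gives $B$. ∎

### 5.2 Proof of the cutoff lemma (Lemma 8).

We need polynomial approximation with respect to a polynomial weight. In this subsection, $\|f\|_w^2$ denotes $\mathbb E[w|f|^2]$.

**Proposition 12.** *Let $\kappa\ge3$, and let $w\ge1$ be a polynomial with $|\nabla w|\le2\sqrt\kappa\,w$ everywhere. Let $f$ be bounded. Then $\|T_{1/\kappa}f\|_w\le e\|f\|_w$. Moreover, for every integer $k\ge400\kappa\ln^2\kappa$, there is a polynomial $\chi$ of degree at most $k$ with*
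$$\|T_{1/\kappa}f-\chi\|_w\le e^{-k/(100\kappa)}\|f\|_w.$$

*Proof.* Polynomials are dense in $L^2(w\gamma)$, and convergence there implies convergence in $L^2(\gamma)$. It therefore suffices to prove both bounds for a polynomial $f$ with $\|f\|_w=1$. For such $f$, the polynomial $T_\zeta f$ is defined for all complex $\zeta$.

Fix $\zeta$ with $\operatorname{Re}\zeta>0$, and let $f_t=T_{t\zeta}f$. Gaussian integration by parts gives
$$\begin{aligned}\frac{d}{dt}\|f_t\|_w^2&=-2\operatorname{Re}\zeta\,\|\nabla f_t\|_w^2-2\operatorname{Re}\big(\zeta\,\mathbb E[\overline{f_t}\,\nabla w\cdot\nabla f_t]\big)\\&\le-2\operatorname{Re}\zeta\,\|\nabla f_t\|_w^2+4|\zeta|\sqrt\kappa\,\|f_t\|_w\|\nabla f_t\|_w\ \le\ \frac{2\kappa|\zeta|^2}{\operatorname{Re}\zeta}\|f_t\|_w^2.\end{aligned}$$
Therefore
$$\|T_\zeta f\|_w\le\exp(\kappa|\zeta|^2/\operatorname{Re}\zeta).\tag{6}$$
Taking $\zeta=1/\kappa$ proves the first claim.

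For the second, let $v$ be a unit vector of $L^2(w\gamma)$ orthogonal to all polynomials of degree at most $k$. Put $\Psi(\zeta)=\langle T_\zeta f,v\rangle_w$. It suffices to show $|\Psi(1/\kappa)|\le e^{-k/(100\kappa)}$.

As a function of $z=e^{-\zeta}$, $\Psi$ is a polynomial divisible by $z^k$. Using (6) with $|\operatorname{Im}\zeta|\le\pi$, it is bounded by $e^{11\kappa}$ on $|z|=1/e$. By Schwarz's lemma,
$$|\Psi(\zeta)|\le e^{11\kappa-k}\le e^{-k/2}\qquad\text{when }\operatorname{Re}\zeta=2.$$

Let $b=\ln\kappa\ge1$, $\alpha=1+1/b$ and $\beta=\pi/(2\alpha)$. Then $\cos\beta=\sin\frac{\pi}{2(b+1)}\ge\frac1{b+1}$. On the triangle $\{|\arg\zeta|\le\beta,\ \operatorname{Re}\zeta\le2\}$, consider
$$\Psi(\zeta)\exp\big(-\kappa(b+1)^2\zeta+k\zeta^\alpha/16\big).$$
On the two slanted sides, $\operatorname{Re}\zeta^\alpha=0$, so (6) shows that this function has modulus at most $1$. On the vertical side,
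$$\operatorname{Re}\zeta^\alpha\le|\zeta|^{\alpha-1}\operatorname{Re}\zeta\le2(2b+2)^{1/b}\le8,$$
so the modulus is again at most $1$. Apply the maximum principle at $\zeta=1/\kappa$, where $\zeta^\alpha=1/(e\kappa)$:
$$|\Psi(1/\kappa)|\le\exp\Big((b+1)^2-\frac k{16e\kappa}\Big)\le e^{-k/(100\kappa)}.\qquad∎$$

We now prove Lemma 8. Let $\kappa=16K$, and collect all derivatives of $Z$ into one vector
$$J=(\kappa^{-j/2}\nabla^jZ)_{j\ge0}.$$
Then $|\nabla J|\le\sqrt\kappa\,|J|$ pointwise. Use (F3) for $j\le\ell$ and the derivative hypothesis for $j>\ell$. If $c_0$ is large enough, this gives
$$\mathbb E|J|\le\sum_{j\le\ell}O(n)^j\,n^{-c_0\ell}+\sum_{j>\ell}A2^{-j}\le2A\,2^{-\ell}\le\eta^3.$$

Let $f$ be the indicator of $\{|J|\le\eta^2\}$. Then $\|1-f\|^2\le\eta$. The weight $w=1+|J|^2/\eta^4$ satisfies the hypothesis of Proposition 12, and $\|f\|_w\le\sqrt2$. Hence some polynomial $\chi$ of degree $O(\kappa(\log^2\kappa+\log(1/\epsilon)))$ satisfies $\|T_{1/\kappa}f-\chi\|_w\le\sqrt\epsilon$. It follows that
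$$\|1-\chi\|\le\|T_{1/\kappa}(1-f)\|+\sqrt\epsilon\le2\sqrt\epsilon,\qquad\mathbb E[\chi^2|Z|^2]\le\eta^4\|\chi\|_w^2\le25\eta^4.$$

Define
$$\xi=4(1-\chi)^2+4\chi^2|Z|^2/\eta^2.$$
Then $\mathbb E\xi=O(\epsilon)$. If $\xi(x)<1$, the first term forces $\chi(x)>1/2$, and the second then forces $|Z(x)|<\eta$. ∎

## 6 Proof of the main theorems via the two main lemmas.

### 6.1 Truncation preserves positivity.

**Proposition 13.** *Let $s_a:\mathbb R^n\to[0,M]$ be a family with a factorization of size $r$, where $M\ge1$. Let $0<\delta\le1$ and $0<\epsilon\le1/2$. There are $m=O(\log(rM/\epsilon)\log n)$ and $K_1=O(m\log^2m/\delta)$ such that the following holds for every $K\ge K_1$. Some polynomial $\xi\ge0$ of degree $O(K(\log^2K+\log(1/\epsilon)))$ has $\mathbb E\xi=O(\epsilon)$ and satisfies*
$$\xi(x)<1\quad\Longrightarrow\quad(T_\delta s_a)^{\le K}(x)\ge-\epsilon\ \text{ for all }a.$$

*Proof.* By Proposition 10, we may write $s_a=M\operatorname{tr}(A_a\Lambda)$ with $\operatorname{tr}A_a\le r$ and $0\preceq\Lambda\preceq I$. Set $\eta=\epsilon/(rM)$ and $A=3r$, and let $\ell$ be as in Lemma 8. Choose a power of two $m=O(\ell\log n)$, at least $16$, with $10re^{-m/4}\le n^{-c_0\ell}$.

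Take $B$ from Lemma 7, and take $K_1$ to be at least $m/\delta$ and at least twice the degree bound in that lemma. Put
$$Z=(T_\delta\Lambda)^{\le K}-BB^{\mathsf T}.$$
Then $\mathbb E|Z|\le9re^{-m/4}+\sqrt r\,e^{-\delta K}\le n^{-c_0\ell}$. Also $\|B\|^2=\mathbb E\operatorname{tr}BB^{\mathsf T}\le2r$. By the Leibniz rule, Cauchy–Schwarz and (F1),
$$\mathbb E|\nabla^jZ|\le K^{j/2}\sqrt r+\sum_i\binom ji\|\nabla^iB\|\,\|\nabla^{j-i}B\|\le3r(4K)^{j/2}.$$
Lemma 8 now supplies $\xi$. Where $\xi<1$, we have $(T_\delta\Lambda)^{\le K}\succeq-\eta I$. There, $(T_\delta s_a)^{\le K}\ge-Mr\eta=-\epsilon$ for every $a$. ∎

One polynomial $\xi$ works for all $a$. We may therefore choose the index $a$ to depend on the point $x$, and we will take $a=x$.

### 6.2 Sandwiching from above.

Fix a $(\Gamma,\Delta)$-stable set $C\in\mathcal C_{n,r}$. We may assume that $C$ is nonempty and $\epsilon\le1/10$. For a large absolute constant $c_1$, set
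$$N=\frac{n\Gamma\Delta}\epsilon,\qquad\ell_0=c_1\ln N,\qquad\delta=\min\Big\{\frac{\epsilon^2}{\Gamma^2\ell_0},\frac\epsilon\Delta\Big\},\qquad R=\sqrt{n/\epsilon}.$$
Let $\rho=e^{-\delta}$, $\sigma=\sqrt{1-\rho^2}$ and $\nu=\sigma/\rho$. Both $\sigma^2$ and $\nu^2$ lie in $[\delta,4\delta]$.

Below, "poly" denotes a quantity bounded by a fixed polynomial in $N$ and $\ell_0$. Taking $c_1$ large ensures $\mathrm{poly}\cdot e^{-\ell_0}\le\epsilon^2$ at each use. Choose $K=\tilde O(\log r/\delta)$ with $\delta K\ge2\ell_0$, large enough for Proposition 13 with size $r+1$ and $M=\mathrm{poly}$.

For $y\in\mathbb R^n$, let $d(y)=\operatorname{dist}(\rho y,C)$, and let
$$\Omega=\{y:\ |y|\le R,\ d(y)\ge\sigma\}.$$
For $y\in\Omega$, let $u(y)$ be the unit vector pointing to $\rho y$ from its nearest point in $\overline C$. Define
$$S(a,y)=\begin{cases}u(y)\cdot(\rho y-a)/d(y)&\text{if }y\in\Omega,\\1&\text{otherwise.}\end{cases}$$

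This is affine in $a$, say $S(a,y)=b_0(y)+a\cdot b(y)$, and $|b_0|,|b|\le\mathrm{poly}$. By the nearest-point property, $S(a,y)\ge1$ for all $a\in C$. By Proposition 9, the family
$$s_a(y)=S(a,y)-1,\qquad a\in C,\ |a|\le R,$$
has a factorization of size $r+1$. Its values lie in $[0,2R/\sigma]$.

Let $\xi$ be given by Proposition 13, and define the polynomial
$$U(x)=(T_\delta b_0)^{\le K}(x)+x\cdot(T_\delta b)^{\le K}(x).$$
If $a\in C$, $|a|\le R$ and $\xi(a)<1$, then $U(a)=1+(T_\delta s_a)^{\le K}(a)\ge1-\epsilon$. Consequently,
$$p_+=\frac{U^2}{(1-\epsilon)^2}+\xi+\frac{|x|^2}{R^2}\ \ge\ \mathbf 1_C\qquad\text{everywhere.}$$

It remains to bound the mean. Let $x,y$ be standard Gaussian vectors with correlation $\rho$, and let
$$\Phi(x)=\mathbb E[S(x,y)\mid x]=T_\delta b_0(x)+x\cdot T_\delta b(x).$$
By (F4), $\|U-\Phi\|\le\epsilon$. Given $y$, the vector $\rho y-x$ has distribution $\gamma_{\sigma^2}$. So $\mathbb E[S(x,y)^2\mid y]=\sigma^2/d(y)^2$ on $\Omega$. Since $\rho y\sim\gamma_{\rho^2}$, stability gives
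$$\begin{aligned}\|\Phi\|^2\le\mathbb E\,S(x,y)^2&\le\epsilon+\mathbb E\min\{1,\sigma^2/d(y)^2\}\\&=\epsilon+\int_0^1\gamma_{\rho^2}\big(C^{+\sigma/\sqrt v}\big)\,dv\ \le\ \epsilon+\gamma(C)+2\Gamma\sigma+\Delta\sigma^2.\end{aligned}$$
Thus $\mathbb Ep_+\le\gamma(C)+O(\epsilon)$.

### 6.3 Sandwiching from below.

Section 6.2 averaged inequalities valid on $C$. Here we average points of $C$, with weights chosen so that their barycenter is almost exactly $x$.

Let $t=\nu\sqrt{\ell_0}$, so that $t\le2\epsilon/\Gamma$ and $1/t\le\mathrm{poly}$. Let $C_0$ be the intersection of $\overline{C^{-3t}}$ with the ball $\{|z|\le R\}$. This set is compact and convex, and every point at distance less than $3t$ from it lies in $C$.

Let $z=x+\nu g$, with $x,g\sim\gamma$ independent. By stability,
$$\Pr[z\in C_0]\ge\gamma(C)-3\Gamma t-\Delta\nu^2-2\epsilon\ge\gamma(C)-O(\epsilon).\tag{7}$$
If $C_0$ is empty, then $p_-=0$ suffices. Otherwise fix a point $o\in C_0$.

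**The weights.** Write $Hf(x)=\mathbb E_gf(x+\nu g)$. This is $T_\delta$ applied to the function $y\mapsto f(y/\rho)$. Let $u(z)$ be the gradient of $\operatorname{dist}(z,C_0)$ outside $C_0$, and zero on $C_0$. Define
$$\varphi(z)=\exp\big(-t\operatorname{dist}(z,C_0)/\nu^2\big),\qquad\psi(z)=z+t\,u(z).$$
The function $\varphi$ is Lipschitz, and $\nu^2\nabla\varphi=-t\varphi u$ almost everywhere. Gaussian integration by parts therefore gives the exact identity
$$H[\varphi\psi](x)=x\,H\varphi(x).\tag{8}$$

Let $\varphi_0=\varphi\cdot\mathbf 1[\operatorname{dist}(z,C_0)\le t]$. Then $0\le\varphi-\varphi_0\le e^{-\ell_0}$. Define the polynomials
$$W=(H\varphi_0)^{\le K},\qquad V=(H[\varphi_0\psi])^{\le K}-xW.$$
By (8) and (F4), $\|V\|\le\mathrm{poly}\cdot e^{-\ell_0}$.

**The factorization.** Let $\lambda=t/(4R+4t)$ and $\psi'=\psi+\lambda(\psi-o)$. Where $\varphi_0\ne0$, the point $\psi$ is within $2t$ of $C_0$. So $\psi'$ is within $5t/2$ of $C_0$, and lies in $C$.

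For each $a\notin C$, choose an affine function $g_a$ with unit gradient such that $g_a\ge0$ on $C$ and $g_a(a)\le0$. Then $g_a(o)\ge3t$. Put
$$D_a=\lambda g_a(o)-(1+\lambda)g_a(a),\qquad G_a(v)=\frac{g_a(v+\lambda(v-o))}{D_a}.$$
We have $D_a\ge\lambda g_a(o)\ge3\lambda t$. Hence $G_a(a)=-1$ and $|\nabla G_a|\le2/(3\lambda t)$. Where $\varphi_0\ne0$,
$$0\le G_a(\psi)=\frac{g_a(\psi')}{D_a}\le\frac1\lambda+\frac{2R+3t}{3\lambda t}.$$
Let $M=\mathrm{poly}$ exceed both of these bounds. The family
$$s_a(z)=\varphi_0(z)\,G_a(\psi(z)),\qquad a\notin C,$$
takes values in $[0,M]$. By Proposition 9, it has a factorization of size $r+1$, with factors $Y(g_a)/D_a$ and $\varphi_0(z)X(\psi'(z))$.

**The polynomial.** Apply Proposition 13 to the functions $s_a(y/\rho)$, and call the resulting polynomial $\xi'$. Since $G_a$ is affine,
$$(Hs_a)^{\le K}(x)=G_a(x)W(x)+\nabla G_a\cdot V(x).$$
Evaluating at $x=a$ shows that $W(a)\le\epsilon+M|V(a)|$ whenever $a\notin C$ and $\xi'(a)<1$. Consequently,
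$$q=\frac{(1-W)^2}{(1-2\epsilon)^2}+\xi'+\frac{M^2|V|^2}{\epsilon^2}\ \ge\ 1-\mathbf 1_C\qquad\text{everywhere.}$$

The last two terms of $q$ have mean $O(\epsilon)$. Since $0\le H\varphi_0\le1$ and $\varphi_0=1$ on $C_0$, (7) gives
$$\|1-W\|^2\le\|1-H\varphi_0\|^2\le1-\mathbb E\,H\varphi_0\le1-\gamma(C)+O(\epsilon).$$
Thus $p_-=1-q$ satisfies $p_-\le\mathbf 1_C$ and $\mathbb Ep_-\ge\gamma(C)-O(\epsilon)$.

Both $p_+$ and $p_-$ have degree $\tilde O(\log r/\delta)$. Rescaling $\epsilon$ by a constant proves Theorem 5. ∎

### 6.4 Finishing the proof of Theorem 6.

This step follows [GKK23]. The run-time is polynomial in the batch size, which gives the stated bound.

*Completeness.* Under $\gamma$, orthonormality shows that the test statistic has mean at most $\epsilon^29^{-d}/c$. By Markov's inequality, a batch passes with probability at least $1-1/c$.

*Composability.* Suppose that a batch passes with probability at least $1/4$. Then the learner finds a passing batch except with probability $(3/4)^{20}$.

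On a passing batch, Cauchy–Schwarz and (F2) give
$$\hat{\mathbb E}P\le\mathbb EP+\epsilon3^{-d}\|P\|\le(1+\epsilon)\mathbb EP$$
for every nonnegative polynomial $P$ of degree at most $d$.

Fix $C\in\mathcal C_{n,r}$ with error at most $\mathrm{opt}+\epsilon/2$, and take $P=p_+-p_-$. Then $\hat{\mathbb E}|p_+-\mathbf 1_C|\le2\epsilon$. So the regression polynomial satisfies
$$\hat{\mathbb E}|p(x)-y|\le\hat{\mathbb E}|\mathbf 1_C(x)-y|+2\epsilon.$$
A uniformly random threshold in $(0,1)$ misclassifies $(x,y)$ with probability at most $|p(x)-y|$. The same bound therefore holds for the empirical error of the output.

Degree-$d$ polynomial threshold functions have VC dimension at most $D$. With probability at least $0.98$, on all 20 batches, the empirical errors of all these functions and of $C$ are within $\epsilon/2$ of their true errors. Hence the output has error at most $\mathrm{opt}+4\epsilon$ with probability at least $0.9$. ∎

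## 7 A matching lower bound for statistical queries.

### 7.1 Theorem statement.

A statistical query with tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. An oracle answers it with any value within $\tau$ of its expectation. A statistical query tester-learner pair must satisfy Definition 1 for every such oracle.

**Theorem 14.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $r\ge n^2$. Let*
$$q=\exp\big(c\min\{n,\sqrt n\log r\}\big).$$
*No tester-learner pair with error $1/4$ for sets with linear descriptions of size at most $r$ uses at most $q$ statistical queries of tolerance $1/q$.*

### 7.2 The hard instances.

Let $b=\lfloor\min\{\log_2r,\sqrt n\}\rfloor$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal B\subseteq\{\pm1\}^b$ of size at most $2^{b/100}$ and dual distance at least $c_2b$, for an absolute constant $c_2>0$.

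Let $m=b\lfloor n/(100b)\rfloor$ and $\mathcal K=\mathcal B^{m/b}\subseteq\{\pm1\}^m$. For $S\subseteq[m]$, the average of $\prod_{i\in S}s_i$ over $s\in\mathcal K$ is $0$ or $1$. It is $0$ whenever $0<|S|<c_2b$.

Let $\omega^2=c_3\sqrt n$, for a small absolute constant $c_3>0$. Choose a uniformly random orthonormal system $U=(u_1,\dots,u_m)$ in $\mathbb R^n$, and write $z_i=u_i\cdot x$. Define
$$P_U(x)=\frac1{|\mathcal K|}\sum_{s\in\mathcal K}\ \prod_{i=1}^m\big(1+s_i\cos(\omega z_i)\big).$$

The distribution $\mathcal D_U$ has a uniformly random label $y$. Given $y=1$, the example is drawn from $\gamma$. Given $y=0$, it has density proportional to $P_U$ with respect to $\gamma$. Let $\mathcal D_0$ have Gaussian examples and independent uniform labels.

**Claim 15.** *Some set with a linear description of size at most $r$ has error at most $0.05$ under $\mathcal D_U$.*

*Proof.* The functions $f_\pm(z)=z^2/2\pm\cos(\omega z)/\omega^2$ have second derivative in $[0,2]$. Hence
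$$F(x)=\max_{s\in\mathcal K}\sum_if_{s_i}(z_i)=\frac12\sum_iz_i^2+\frac1{\omega^2}\max_{s\in\mathcal K}\sum_is_i\cos(\omega z_i)$$
is convex.

Given $y=1$, each $\cos(\omega z_i)$ has mean $o(1)$. By Hoeffding's inequality and a union bound over the at most $2^{m/100}$ codewords, the last maximum is at most $0.2m$ with probability $1-o(1)$.

Given $y=0$, the vector $z$ is drawn from a mixture of product distributions indexed by $s\in\mathcal K$. In the component indexed by $s$, each $s_i\cos(\omega z_i)$ has mean $1/2+o(1)$. So the maximum is at least $0.4m$ with probability $1-o(1)$.

Under $\gamma$ and under each of these components, $z_i^2$ has mean $1+o(1/n)$ and bounded variance. Thus $\frac12\sum z_i^2=m/2\pm O(\sqrt m)$ with probability $0.99$. For small enough $c_3$, this deviation is below $0.05m/\omega^2$. So the threshold $\theta=m/2+0.3m/\omega^2$ on $F$ predicts the label, with margin $\Omega(\sqrt n)$, with probability at least $0.98$.

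Now replace each $f_\pm$ by the maximum of its tangent lines at the multiples of $1/\sqrt n$ in $[-\sqrt n,\sqrt n]$. This changes $F$ by at most $1$ when all $|z_i|\le\sqrt n$, an event of probability $1-o(1)$.

The sublevel set of the modified function has the following linear description.

* Variables $v_{i,\pm}$ are at least each tangent line of $f_\pm$, evaluated at $z_i$.
* For each block $I$ of $b$ coordinates, a variable $w_I$ is at least $\sum_{i\in I}v_{i,s_i}$ for every $s\in\mathcal B$.
* The sum $\sum_Iw_I$ is at most $\theta$.

There are at most $2m(2n+1)+m\,2^{b/100}+1\le r$ inequalities. ∎

**Claim 16.** *There is $\beta=e^{-\Omega(b\sqrt n)}$ such that every query $\phi$ satisfies*
$$\mathbb E_U\big|\mathbb E_{\mathcal D_U}\phi-\mathbb E_{\mathcal D_0}\phi\big|\le\beta.$$

*Proof.* Let $f(x)=\phi(x,0)$ and $e_v(x)=e^{\mathrm i\,v\cdot x}$. Let $v,v'$ be independent uniform points on a sphere centered at the origin. The operator norm of $\mathbb E_v[e_v\otimes\overline{e_v}]$ on $L^2(\gamma)$ is at most its Hilbert–Schmidt norm. Therefore
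$$\mathbb E_v|\langle f,e_v\rangle|^2\le\big(\mathbb E_{v,v'}|\langle e_v,e_{v'}\rangle|^2\big)^{1/2}=\big(\mathbb E_{v,v'}\,e^{-|v-v'|^2}\big)^{1/2}\le\big(e^{-|v|^2}+e^{-n/8}\big)^{1/2}.$$
The last step uses the spherical cap bound $\Pr[v\cdot v'>|v|^2/2]\le e^{-n/8}$.

The function $P_U-1$ is a sum of distinct products $\prod_{i\in S}\cos(\omega z_i)$ with $|S|\ge c_2b$. Each product is the average of the functions $e_v$ with $v=\omega\sum_{i\in S}\pm u_i$. For each choice of signs, this $v$ is uniform on the sphere of radius $\omega\sqrt{|S|}$. Hence
$$\mathbb E_U|\langle f,P_U-1\rangle|\le\sum_{j\ge c_2b}\big(ne^{-\omega^2/4}\big)^j+2^{n/100}e^{-n/32}=e^{-\Omega(b\sqrt n)}.$$
The normalizing constant $\mathbb EP_U$ does not depend on $U$. Taking $f=1$ shows that it equals $1\pm e^{-\Omega(b\sqrt n)}$. The claim follows. ∎

### 7.3 Proof of Theorem 14.

Choose $c$ so that $q\le\beta^{-1/4}$. Run the tester and the learner, answering every query with its exact expectation under $\mathcal D_0$. The tester accepts with probability at least $3/4$. The learner's output $\hat f$ has error $1/2$ under $\mathcal D_0$. Count $\mathbf 1[\hat f(x)\ne y]$ as one more query.

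These queries are independent of $U$. By Claim 16 and Markov's inequality, all the answers are also valid for $\mathcal D_U$, except with probability $O(q^2\beta)=o(1)$. Fix $U$ for which this holds with probability $1-o(1)$ over the coins of the algorithms.

Consider the oracle for $\mathcal D_U$ that returns the $\mathcal D_0$-expectation whenever this is valid, and the true expectation otherwise. With this oracle, the tester accepts with probability at least $3/4-o(1)$. The learner's error is at least $1/2-o(1)$ with probability $1-o(1)$. But $\mathrm{opt}\le0.05$ by Claim 15, which contradicts composability. ∎

## A Omitted proofs.

### A.1 Proof of Proposition 9.

Call $(x,u)$ feasible if $L(x,u)\succeq0$. Choose a feasible point at which $L$ has maximum rank, and let $E$ be the range of $L$ there. The range of $L$ at any other feasible point lies in $E$, since otherwise their midpoint would have larger rank.

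Restrict to the affine space on which the range of $L$ lies in $E$, and compress $L$ to $E$. The resulting semidefinite program is strictly feasible. Let $g$ be affine and nonnegative on $C$. By strong duality, there are $Y_0\succeq0$ and $y_0\ge0$ such that
$$g(x)=\operatorname{tr}(L(x,u)Y_0)+y_0\qquad\text{for all feasible }(x,u).$$

Take $X(x)=\operatorname{diag}(L(x,u(x)),1)$, where $(x,u(x))$ is feasible, and take $Y(g)=\operatorname{diag}(Y_0,y_0)$. The conditions defining $u(x)$ and $(Y_0,y_0)$ are semialgebraic. Hence both can be chosen as semialgebraic functions of their arguments, and these are Borel. ∎

### A.2 Proof of Proposition 10.

We may assume that the family is not identically zero. Take a factorization of minimum size. The ranges of the matrices $A_a$ span the whole space, since otherwise both factors could be compressed to their span. The same holds for the matrices $\Lambda(y)$.

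Some finite average of the $\Lambda(y)$ is therefore positive definite. Since $\operatorname{tr}(A_a\Lambda(y))\le M$, the matrices $A_a$ form a bounded set. Let $\bar A$ maximize the determinant over their closed convex hull. This matrix is positive definite.

Differentiating $\log\det$ from $\bar A$ toward $A_a$ gives $\operatorname{tr}(\bar A^{-1}A_a)\le r$. Also $\operatorname{tr}(\bar A\Lambda(y))\le M$ for all $y$. The factors $\bar A^{-1/2}A_a\bar A^{-1/2}$ and $\bar A^{1/2}\Lambda(y)\bar A^{1/2}$ have the required properties. ∎
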